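\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title[The integrality gap of the $K_i$ cover problem]{The Integrality Gap of the Weighted $K_i$ Cover Problem is $i/2$ up to a Polylogarithmic Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the linear relaxation of the weighted $K_i$-cover problem has integrality gap at most $i/2+(\log i)^{O(1)}$, and that for fixed $i$ it can be rounded with this ratio in polynomial time. The bound holds for all $i$-uniform hypergraphs. It gives the fractional form $\tau\le\lceil (i+1)/2\rceil\tau^*$ of the generalized Tuza conjecture up to a polylogarithmic additive error in the constant; the previous error was of order $\sqrt{i\log i}$. For fixed $i\ge5$ we also prove that the theta bodies of an $n$-vertex graph can have gap $(i-3)/2-\epsilon$ for $n^{\Omega(1)}$ levels, and that no polynomial time algorithm has ratio $(i-3)/2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
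\end{abstract}

\maketitle

\section{Introduction}
A covering problem is usually attacked by optimizing over a convex set that contains the characteristic vectors of all covers, and then rounding the optimal point. The worst ratio of the true optimum to the relaxed one is the {\em integrality gap} of the relaxation. Conforti, Corneil and Mahjoub \cite{ccm} studied linear relaxations of the {\em $K_i$-cover problem}, and Gouveia and Pfeiffer \cite{gp} strengthened them with the theta bodies of Gouveia, Parrilo and Thomas \cite{gpt}. In this paper we find how well these relaxations approximate the problem, up to an additive term polylogarithmic in $i$.

In the $K_i$-cover problem we are given a graph with nonnegative weights on its $(i-1)$-cliques. We seek a lightest collection of them such that each $i$-clique contains a member of the collection. The same question makes sense for any $t$-uniform hypergraph $H$. A {\em face} of $H$ is a $(t-1)$-subset of an edge, and a {\em cover} is a set of faces that includes a face of every edge. Given weights $\omega_f\ge0$, let $\tau$ be the minimum weight of a cover, and let
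$$\tau^*=\min\Big\{\sum_f\omega_fx_f:\ x\ge0,\ \sum_{f\subset e}x_f\ge1\hbox{ for all edges }e\Big\}.$$
The $K_i$-cover problem is the case where $t=i$ and the edges of $H$ are the $i$-cliques of a graph. In that case we write $\tau_k^\dagger$ for the minimum over the $k$-th theta body of the ideal of covers. By \cite[Corollary 3.2]{gp}, $\tau^*\le\tau_k^\dagger\le\tau$ for $k\ge\lceil i/2\rceil$. For triangles, Krivelevich \cite{kriv} proved $\tau\le2\tau^*$, from which Gouveia and Pfeiffer deduced $\tau\le2\tau_2^\dagger$.

Now take unit weights, and let $\nu$ be the largest number of edges no two of which share a face. Generalizing Tuza's conjecture on triangles, Aharoni and Zerbib \cite{az} conjectured that $\tau\le\lceil(t+1)/2\rceil\nu$. Since $\nu\le\tau^*\le\tau$, this has two fractional forms. The one comparing $\tau^*$ with $\nu$ is treated by Wang \cite{wang}. The other is $\tau\le\lceil(t+1)/2\rceil\tau^*$, and the closest earlier work is that of Guruswami and Sandeep \cite{gs}, who proved $\tau\le(t/2+2\sqrt{t\ln t})\tau^*$. We prove
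$$\tau\le\big(t/2+O(\log^{55}t)\big)\tau^*.$$
We do not reach the conjectured constant. The exponent has not been optimized, and the bound improves on \cite{gs} only for very large $t$.

The square root in \cite{gs} has a natural source. The rounding gives each face a random threshold, and the $t$ thresholds in an edge must have a bounded sum. If the thresholds are computed from independent labels on the vertices, then two faces of an edge are nonnegatively correlated. The standard deviation of the sum is therefore at least $\sqrt t$ times that of one threshold. An error of the same order appears in recent bounds for related Tur\'an densities \cite{yz}. We cannot reduce this variance. Instead we move almost all of it into a rare event, on which the sum is far smaller than required.

Guruswami and Sandeep also asked whether stronger relaxations, or any algorithm, can beat $t/2$; they noted that no hardness beyond a factor of $2$ was known. We show that for the $K_i$-cover problem at most an additive constant can be gained over $i/2$. For theta bodies this is unconditional, and for general algorithms it assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

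Section 2 sets up the rounding and describes how to remove the fluctuations of the sum. Section 3 proves the upper bound. Section 4 contains the two lower bounds.

\section{Threshold schemes}
In Sections 2 and 3 we put $r=t-1$ and $L=\lceil10\ln t\rceil$. In all estimates $t$ is sufficiently large, and implied constants are absolute.

A {\em scheme} is a probability space $\Omega$ with at most $t$ points, together with a symmetric function $X:\Omega^r\to[-1,1]$ such that
$$\sum_{v=1}^tX(\xi_1,\ldots,\xi_{v-1},\xi_{v+1},\ldots,\xi_t)\le0\quad\hbox{for every }\xi\in\Omega^t.$$
We also write $X$ for the value at a random point of $\Omega^r$. When the vertices of a face $f$ carry labels $\xi_v\in\Omega$, we write $X(f)$ for the value at these labels. For example, let $t=3$, take two equally likely labels, and let $X$ be $-1$ on equal labels and $1/2$ on different ones. This is the random cut behind Krivelevich's theorem.

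The first lemma combines threshold rounding, as in Lov\'asz's theorem on partite hypergraphs (see \cite{ahk}), with the use of complementary slackness in \cite{kriv,gs}.

\begin{lemma}\label{round}
Let $H$ be a weighted $t$-uniform hypergraph with $\tau^*>0$. There is a nonincreasing $\Gamma:[-1,1]\to[0,1]$ with $\int_{-1}^1\Gamma\le1$ such that every scheme gives a random cover of expected weight $t\tau^*\,\EE\,\Gamma(X)$.
\end{lemma}
\begin{proof}
Let $x$ and $y$ be optimal primal and dual solutions. If $x_f>0$ then $\omega_f=\sum_{e\supset f}y_e$, so the support of $x$ has weight at most $t\tau^*$. Hence
$$\Gamma(u)=\frac1{t\tau^*}\sum\{\omega_f:\ x_f>0,\ tx_f\ge1+u\}$$
takes values in $[0,1]$, and its integral is at most $\sum_f\omega_ftx_f/(t\tau^*)=1$.

Label the vertices independently from $\Omega$, and choose $f$ if $x_f>0$ and $tx_f\ge1+X(f)$. The expected weight is as stated. If no face of an edge $e$ is chosen, then $tx_f\le1+X(f)$ for all $f\subset e$, strictly when $x_f>0$. Summing gives $\sum_{f\subset e}x_f<1$, a contradiction.
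\end{proof}

Thus we would like a mixture of schemes under which $X$ is almost uniform on $[-1,1]$. As in classical constructions of Tur\'an systems \cite{fr}, our schemes are based on the sum of the labels in a finite abelian group $A$, of order $n$. For functions on $A$ and characters $\chi$, write $\hat c(\chi)=\avg_xc(x)\overline{\chi(x)}$ and $(c*\mu)(x)=\avg_yc(x-y)\mu(y)$. For $B\ge1$, a pair $(\mu,c)$ of real functions on $A$ is {\em $B$-flat} if
\begin{itemize}
\item $\avg\mu=1$, and $\mu$ takes values in $\{0\}\cup[1/B,B]$;
\item $1/(B\sqrt n)\le|\hat\mu(\chi)|\le1/2$ for every nontrivial $\chi$;
\item $|c|\le1$ and $c*\mu\le0$ everywhere.
\end{itemize}
We take $\Omega$ to be the support of $\mu$, with probabilities $\mu(x)/n$. Let $S$ be the sum of $r$ independent labels, and let $N$ be the number of these labels that equal $S$. By Fourier inversion,
\begin{equation}\label{unif}
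\PP(S=x)=1/n+O(2^{-r})\quad\hbox{for all }x\in A,
\end{equation}
and the same holds for a sum of $t$ labels.

The condition $c*\mu\le0$ says that $c(S)$ would be a scheme if the labels of every edge were distributed exactly according to $\mu$. The next result corrects for their fluctuations. The correction is a Neumann series in which each power is replaced by a $U$-statistic. A similar device is used to remove bias in statistics \cite{rltv}.

\begin{proposition}\label{correct}
There is an absolute constant $C_0$ with the following property. Let $(\mu,c)$ be $B$-flat, and suppose $D:=r/n\ge C_0B^4L^2$. Then there is a symmetric real function $W$ on $\Omega^r$ such that:
\begin{enumerate}
\item[(a)] With probability at least $1-t^{-9}$, $W=c(S)+O(B^2\sqrt{L/D})$. If $c-\kappa\mu$ is constant for some real $\kappa$, then on the same event
$$W=c(S)-\kappa\big(N/D-\mu(S)\big)+O(B^4L/D).$$
\item[(b)] If $0<b\le1$ and $\PP(|bW|>1)\le t^{-9}$, then there is a scheme $X$ on $\Omega$ with $\PP(X\ne bW)\le t^{-6}$ and $|\EE X|\le|\avg c|+t^{-2}$.
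\end{enumerate}
\end{proposition}
\begin{proof}
Give the elements of a $t$-set $e$ independent labels $\xi_v$. The variable
$$Y_v(\chi)=\overline{\chi(\xi_v)}/\hat\mu(\chi)-1$$
has mean zero and modulus at most $2B\sqrt n$. For $f\subseteq e$, let $S_f=\sum_{v\in f}\xi_v$, and let $U_j(f,\chi)$ be the average of $\prod_{v\in J}Y_v(\chi)$ over the $j$-subsets $J$ of $f$. Put
$$w_j(f,x)=\sum_\chi\hat c(\chi)\chi(x)U_j(f,\chi).$$
This is real, and $w_0(f,x)=c(x)$. For $|f|=r$, define
$$W(f)=-t^{-10}+\sum_{j=0}^{L-1}(-1)^jw_j(f,S_f).$$
We have $\chi(S_{e\setminus v})=\chi(S_e)\hat\mu(\chi)(1+Y_v(\chi))$, and by symmetry
$$\frac1t\sum_{v\in e}(1+Y_v(\chi))\,U_j(e\setminus v,\chi)=U_j(e,\chi)+U_{j+1}(e,\chi).$$
So the sum over $j$ telescopes:
\begin{equation}\label{tele}
\frac1t\sum_{v\in e}W(e\setminus v)=(c*\mu)(S_e)-t^{-10}-(-1)^Lw'_L(e,S_e),
\end{equation}
where $w'_L$ is defined like $w_L$, with $c*\mu$ in place of $c$.

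Write $\|Z\|_L=(\EE|Z|^L)^{1/L}$. We claim that for $|f|\ge r$ and $1\le j\le L$,
\begin{equation}\label{moment}
\big\|\max_x|w_j(f,x)|\big\|_L\le\Big(O\big(B^2\sqrt{jL/D}\big)\Big)^j.
\end{equation}
The only property of $c$ we use is $|c|\le1$, so the claim also applies to $w'_L$. We need Bernstein's inequality in moment form. If $Z_1,\ldots,Z_m$ are independent with mean zero, $\EE|Z_l|^2\le a^2$ and $|Z_l|\le a'$, then their average has norm $O(a\sqrt{L/m}+a'L/m)$. Taking a maximum of $n$ variables costs a factor of at most $n^{1/L}\le2$.

Let $m=\lfloor r/j\rfloor$ and $\rho=\sqrt{nL/m}$, so that $\rho^2\le2jL/D\le2$. For disjoint $m$-subsets $I_1,\ldots,I_j$ of $f$, let $Z_l(\chi)$ be the average of $Y_v(\chi)$ over $I_l$. Then $U_j(f,\chi)$ is the average of $\prod_lZ_l(\chi)$ over all choices of these subsets. By the triangle inequality it suffices to prove (\ref{moment}) for one such product. Bernstein's inequality gives $\|\max_\chi|Z_l(\chi)|\|_L=O(B\rho)$. By independence, $\Pi=\prod_{l\ge2}\max_\chi|Z_l(\chi)|$ has norm at most $(O(B\rho))^{j-1}$.

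Now fix the labels outside $I_1$, and let
$$\phi=\sum_\chi\frac{\hat c(\chi)}{\hat\mu(\chi)}\Big(\prod_{l\ge2}Z_l(\chi)\Big)\chi.$$
Then $\sum_\chi\hat c(\chi)\chi(x)\prod_lZ_l(\chi)$ is the average over $v\in I_1$ of $\phi(x-\xi_v)-\EE\phi(x-\xi_v)$. By Parseval's identity, $\avg|\phi|^2\le B^2n\Pi^2$. Hence $\EE|\phi(x-\xi_v)|^2\le B^3n\Pi^2$ and $|\phi|\le Bn\Pi$. The conditional norm of the average is therefore $O(B^{3/2}\rho+B\rho^2)\Pi=O(B^2\rho)\Pi$. This proves (\ref{moment}).

By Markov's inequality, for each $j$ the bound $\max_x|w_j(f,x)|\le(\varepsilon\sqrt j)^j$ fails with probability at most $3^{-L}\le t^{-10}$, where $\varepsilon=O(B^2\sqrt{L/D})$. Choose $C_0$ so that $\varepsilon\sqrt L\le1/10$. Then each of these bounds is at most half of the one before. Their sum is $O(\varepsilon)$ over $j\ge1$ and $O(\varepsilon^2)$ over $j\ge2$. If $c-\kappa\mu$ is constant, then since $Y_v$ vanishes at the trivial character,
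$$w_1(f,x)=\frac\kappa r\sum_{v\in f}\sum_\chi\chi(x-\xi_v)-\kappa\mu(x)$$
for $|f|=r$. At $x=S_f$ this is $\kappa(N/D-\mu(S))$, which proves (a). In the same way $|w'_L|\le10^{-L}\le t^{-10}$, except with probability $t^{-10}$.

For (b), call a point of $\Omega^t$ {\em good} if $|w'_L(e,S_e)|\le t^{-10}$ and $|bW|\le1$ on all its faces. This fails with probability at most $2t^{-8}$. Call a point of $\Omega^r$ {\em safe} if all its extensions by one label are good. Each label has probability at least $1/(Bn)\ge1/t$, so the unsafe points have probability at most $2t^{-7}$. Put $X=bW$ on safe points and $X=-1$ elsewhere.

If $e$ has no safe face, then $X$ sums to $-t$ over its faces. Otherwise $e$ is good, so $X\le bW$ on each face, and the sum is at most $0$ by (\ref{tele}). Thus $X$ is a scheme. With probability $1-O(t^{-6})$ all faces of $e$ are safe. Taking expectations and using (\ref{unif}) and (\ref{tele}) gives $\EE X=b\avg c+O(t^{-6})$.
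\end{proof}

\section{Approximation algorithm}
In this section we prove the upper bound.

\begin{theorem}\label{main}
Every $t$-uniform hypergraph, $t\ge2$, with nonnegative weights on its faces satisfies
$$\tau\le\big(t/2+O(\log^{55}t)\big)\tau^*.$$
For fixed $t$, a cover obeying this bound can be found in deterministic polynomial time. In particular, for the $K_i$-cover problem, $\tau\le(i/2+O(\log^{55}i))\tau_k^\dagger$ for all $k\ge\lceil i/2\rceil$.
\end{theorem}

We need two families of flat pairs. For the facts about Gauss and Jacobi sums used to build them, see \cite[Chapters 8, 10 and 11]{ir}. On a field $\FF_q$ of odd order, let $\eta$ be the quadratic character, with $\eta(0)=0$, and let $\Delta(x)=\one[x=0]-1/q$. In the first family $c$ is close to a prescribed two-valued function.

\begin{lemma}\label{two}
Let $P\ge11$ be prime, let $n\ge P^2$ be a power of $P$, and let $y,y'\in[1/2,1]$. There is a $\sqrt P$-flat pair on a group of order $n$, with $\avg c=O(1/n)$, such that $c=y+O(1/P)$ on a fraction $y'/(y+y')+O(1/P)$ of the group and $c=-y'+O(1/P)$ on the rest.
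\end{lemma}
\begin{proof}
Let $q=n/P$, $A=\FF_P\times\FF_q$ and $Q(x)=\Tr(x^2)$. Put
$$\mu(h,x)=1+\tfrac12\eta(x)+\big(\one[h=-Q(x)]-1/P\big).$$
Its nontrivial Fourier coefficients are multiples of Gauss sums. They have modulus $1/(2\sqrt q)$ at characters trivial on $\FF_P$, and $1/(P\sqrt q)$ at the others. So $\mu$ has the required properties.

Choose $J\subset\FF_P$ of size $\lfloor Py'/(y+y')\rfloor$. Let $\phi=\one_J-|J|/P$ and
$$c_0(h,x)=\phi(h-Q(x))-\tfrac2P\eta(-x)-1/n.$$
The convolution of the first term with $\mu$ is
$$\tfrac1P\avg_z\phi\big(h-Q(x)+2\Tr(xz)\big)=\tfrac1P\phi(h)\one[x=0],$$
and that of the second is $-\Delta(x)/P$. Hence $c_0*\mu=\frac1P(\phi(h)-1)\one[x=0]\le0$. The function $c=(y+y')c_0/(1+8/P)$ has $|c|\le1$ and takes the stated values.
\end{proof}

These pairs control $W$ only to within about $D^{-1/2}$, which is too coarse near the ends of $[-1,1]$. In the second family, $c$ takes its extreme value exactly where $\mu$ vanishes. At such points $N=0$, so Proposition \ref{correct} controls $W$ to within about $1/D$.

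\begin{lemma}\label{sharp}
There is an absolute constant $B_0$ such that, for $s=\pm1$ and every $n_0\ge B_0$, some group of order $n\in[n_0,B_0n_0]$ has a $B_0$-flat pair with $\avg c=O(1/n)$ and the following properties.
\begin{enumerate}
\item[(a)] $c=s+\kappa\mu$ with $1/2\le|\kappa|\le2$.
\item[(b)] $\mu$ vanishes on at least a fraction $1/B_0$ of the group, and $|c|\le1-1/B_0$ wherever $\mu\ne0$.
\item[(c)] $|c|\ge1/B_0$ at all but three points.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q=5^m$ with $m$ odd and large. Let $\psi$ be the lift to $\FF_q$ of a quartic character of $\FF_5$, so $\psi^2=\eta$ and $\psi(-1)=-1$. With $J=\sum_x\psi(x)\psi(1-x)$, we have on $\FF_q$
$$\eta*\eta=\Delta,\qquad\psi*\overline\psi=-\Delta,\qquad\psi*\psi=J\eta/q.$$
By the Hasse--Davenport relation, $J=(-1\pm2\sqrt{-1})^m$. Passing from $m$ to $m+2$ rotates $J$ by an angle whose sine is $\pm4/5$. So one of any two consecutive odd $m$ has $|\mathrm{Im}\,J|\ge\frac25|J|$. We take the least such $m$ with $3q\ge n_0$.

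Choose $\zeta$ of modulus one with $\zeta^2J$ purely imaginary, and let $g=\mathrm{Re}(\zeta\psi)$. Then $g*g=-\Delta/2$. On the nonzero squares $g$ takes the values $\pm\alpha$ equally often, and on the nonsquares it takes the values $\pm\alpha'$, where $\alpha=|\mathrm{Re}\,\zeta|$ and $\alpha'=|\mathrm{Im}\,\zeta|$. Multiplying $\zeta$ by $\sqrt{-1}$ if necessary, we have $\alpha^2-\alpha'^2\ge2/5$. Hence $\alpha>0.83$ and $\alpha'<0.55$. Let $\theta=1/4$ if $\alpha'\le1/8$, and $\theta=1/32$ otherwise.

Let $\phi$ be the function on $\ZZ_3$ with values $-2,1,1$ at $0,1,2$, so that $\phi*\phi=-\phi$. On $A=\ZZ_3\times\FF_q$ define
\begin{align*}
F_{-1}(h,x)&=g(x)+\theta\phi(h)\eta(x)+q^{-1/2}\phi(h),\\
F_{1}(h,x)&=\eta(x)+\theta\phi(h)g(x)+q^{-1/2}\phi(h).
\end{align*}
In each line, the Fourier supports of the three terms partition the nontrivial characters, and every nontrivial coefficient has modulus $\Theta(q^{-1/2})$. Consequently
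$$F_{-1}*F_{-1}=-(\tfrac12+\theta^2\phi)\Delta-\phi/q,\qquad F_1*F_1=(1+\tfrac12\theta^2\phi)\Delta-\phi/q.$$
Both brackets are positive and $\Delta\ge-1/q$, so $-sF_s*F_s\le O(1/q)$.

Up to the term $q^{-1/2}\phi(h)$, the function $F_s$ is zero at the three points with $x=0$, and its other values are
\begin{align*}
s=-1:&\quad\pm\alpha-2\theta,\quad\pm\alpha+\theta,\quad\pm\alpha'+2\theta,\quad\pm\alpha'-\theta;\\
s=1:&\quad1\pm2\theta\alpha,\quad1\pm\theta\alpha,\quad-1\pm2\theta\alpha',\quad-1\pm\theta\alpha'.
\end{align*}
All of these have modulus at least $1/16$. The value of largest modulus is $-\alpha-2\theta$ in the first case and $1+2\theta\alpha$ in the second. It has sign $s$, and its modulus exceeds all the others by at least $1/100$. It is attained where $h=0$ and $g(x)=-\alpha$. This set has $(q-1)/4$ points, and $F_s$ is exactly constant on it.

Put $c_0=F_s/\max|F_s|$ and $\mu=1-sc_0$. Then $c_0*\mu=-sc_0*c_0\le\delta$ for some positive $\delta=O(1/n)$. The function
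$$c=\frac{c_0-\delta}{1-s\delta}=s-\frac{s\mu}{1-s\delta}$$
satisfies $c*\mu\le0$. The remaining properties follow from the list of values once $B_0$ is large enough.
\end{proof}

We know the laws of the resulting schemes only approximately, so we do not mix them explicitly. Instead we fix a measurable $\Gamma:[-1,1]\to[0,1]$ and bound
$$\lambda=\inf\{\EE\,\Gamma(X):\ X\hbox{ a scheme}\}.$$
Define $\gamma(u)=\Gamma(u)-\lambda-\ell u$ on $[-1,1]$, where $\ell$ is chosen so that $\int_0^1\gamma=0$, and let $\gamma=0$ elsewhere. Then $|\ell|\le2$ and $|\gamma|\le3$, and every scheme satisfies $\EE\gamma(X)\ge-2|\EE X|$. Let
$$M=\sup\Big\{\Big|\int_I\gamma\Big|:\ I\hbox{ an interval}\Big\}.$$
Integration by parts shows that, for a compactly supported function $\rho$, the quantity $|\int\gamma\rho|$ is at most $M$ times the total variation of $\rho$. Our uncertainty about the laws will cost only a small multiple of $M$, and this will force $M$ itself to be small.

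For $0<\sigma\le1/4$, a {\em $\sigma$-bump} is a $C^2$ function $\beta\ge0$ with the following property. For some $a>0$ with $a(1+2\sigma)\le1$, it is supported on $[a(1-\sigma),a(1+\sigma)]$ and satisfies $|\beta^{(j)}|\le(a\sigma)^{-j}$ for $j=0,1,2$. Given a $\sigma$-bump, put
$$\Phi(y)=\int\beta(b)\gamma(by)\,db.$$
For $y\ne0$ this equals $|y|^{-1}\int\gamma(u)\beta(u/y)\,du$. The functions $\beta(b)$ and $\beta(b)+b\beta'(b)$ have total variation $O(1)$ and $O(1/\sigma)$, so
\begin{equation}\label{phi}
\Phi(y)=O(\sigma),\qquad\Phi(y)=O(M/|y|),\qquad\Phi'(y)=O\big(M/(\sigma y^2)\big).
\end{equation}
Suppose that $W$ comes from Proposition \ref{correct}, that $\avg c=O(1/n)$, and that $|W|\le1+\sigma/2$ on the event in part (a). Then part (b) applies to every $b$ in the support of $\beta$, and gives $\EE\gamma(bW)\ge-O(1/n)$. Integrating against $\beta$,
\begin{equation}\label{test}
\EE\,\Phi(W)\ge-O(\sigma/n).
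\end{equation}

\begin{lemma}\label{wide}
If $\sigma\ge L^{-7}$ and $y,y'\in[1/2,1]$, then
$$y'\Phi(y)+y\Phi(-y')\ge-O(M/L^2+L^{54}/t).$$
\end{lemma}
\begin{proof}
Take a prime $P\in[L^9,2L^9]$ and a power $n$ of $P$ with $P^5\le r/n\le P^6$. Apply Proposition \ref{correct} to the pair from Lemma \ref{two}. On the event in part (a), $W=c(S)+O(1/P)$. Since $1/P\le\sigma/L^2$, inequality (\ref{test}) holds, and its right side is $-O(L^{54}/t)$. By (\ref{unif}) and (\ref{phi}),
$$\EE\,\Phi(W)=\frac{y'\Phi(y)+y\Phi(-y')}{y+y'}+O\Big(\frac M{P\sigma}+t^{-9}\Big).\qedhere$$
\end{proof}

\begin{lemma}\label{narrow}
If $L^4/t\le\sigma\le L^{-7}$ and $1/2\le|y|\le1$, then
$$\Phi(y)\ge-O(M/L^2+L^3/t).$$
\end{lemma}
\begin{proof}
Since $b\mapsto\beta(b/|y|)$ is again a $\sigma$-bump, we may assume $y=s=\pm1$. Take the pair from Lemma \ref{sharp} with $n_0=t\sigma/L^3\ge L$. Then $D=\Theta(L^3/\sigma)$, and Proposition \ref{correct} applies. Consider the event in part (a). If $\mu(S)=0$, then $N=0$ and $W=s+O(L/D)$. If $\mu(S)\ne0$, then $|W|\le1$ by Lemma \ref{sharp}(b). So (\ref{test}) holds, with right side $-O(L^3/t)$.

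Let $V$ be uniform on $[0,1]$ and independent of the labels, and put
$$W'=c(S)-\kappa\big((N+V)/D-\mu(S)\big).$$
Outside an event of probability $O(1/n)$, we have $|W-W'|=O(L/D)$ and, by Lemma \ref{sharp}(c), $|W|\ge1/(2B_0)$. Hence by (\ref{phi}),
\begin{equation}\label{wprime}
\EE\,\Phi(W')\ge-O(M/L^2+L^3/t).
\end{equation}

Next we find the law of $(S,N)$. Fix $x\in A$, and let $N_x$ be the number of labels equal to $x$. The event $N_x>r/2$ has probability at most $2^{-r}$. Given $N_x=j\le r/2$, the other $r-j$ labels are independent, and their characteristic function has modulus at most $2/3$ at each nontrivial character. So $\PP(S=x\mid N_x=j)=1/n+O((2/3)^{r/2})$. At the cost of an exponentially small error in (\ref{wprime}), we may therefore assume that $S$ is uniform, and that given $S$ the variable $N$ is binomial with parameters $r$ and $\mu(S)/n$.

Condition on $S$. If $\mu(S)=0$, then $W'=s+O(1/D)$, and $\Phi(W')=\Phi(s)+O(M/L^2)$. Otherwise $N$ has variance $\Theta(D)$, so $N+V$ has a unimodal density with maximum $O(D^{-1/2})$. The density of $bW'$ then has total variation $O(\sqrt D/b)$, and
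$$\big|\EE[\Phi(W')\mid S]\big|\le O(M\sqrt D)\int\frac{\beta(b)}b\,db=O(M\sigma\sqrt D)=O(M/L^2).$$
The first case has probability at least $1/B_0$, so the lemma follows from (\ref{wprime}).
\end{proof}

\begin{proposition}\label{dual}
For every measurable $\Gamma:[-1,1]\to[0,1]$,
$$\lambda\le\frac12\int_{-1}^1\Gamma+O(L^{55}/t).$$
\end{proposition}
\begin{proof}
Since $\int\gamma=\int\Gamma-2\lambda$, we may assume $\int\gamma<0$, and it suffices to prove $M=O(L^{55}/t)$.

Let $I\subseteq[0,1]$ be an interval, and let $d(a)$ be the distance from $a\in I$ to the nearer endpoint. Consider the $O(L)$ points $a\in I$ with $d(a)=(9/10)^j|I|/2\ge4L^4/t$ for some integer $j\ge0$. The intervals of radius $d(a)/4$ around them have bounded overlap. Those of radius $d(a)/8$ cover all of $I$ except a set of measure $O(L^4/t)$. A smooth partition of unity therefore gives $O(L)$ functions whose sum lies between $0$ and $\one_I$, and equals $\one_I$ outside a set of measure $O(L^4/t)$. Each of them is an absolute constant times a $\sigma$-bump, with $\sigma=d(a)/(4a)\in[L^4/t,1/4]$.

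Apply Lemma \ref{wide} or Lemma \ref{narrow} to each bump and add. For all $y,y'\in[1/2,1]$ we obtain
\begin{equation}\label{interval}
\int_I\big(y'\gamma(by)+y\gamma(-by')\big)\,db\ge-E,\qquad E=O(M/L+L^{55}/t),
\end{equation}
where $E>0$ does not depend on $I$, $y$ or $y'$.

For $u\in[0,1]$, let $G(u)=\int_0^u\gamma$ and $G^-(u)=\int_{-u}^0\gamma$. Use (\ref{interval}) with $y=y'=1$, first for $I=[0,u]$ and then for $I=[u,1]$. Since $G(1)+G^-(1)<0$, this gives $|G(u)+G^-(u)|\le E$. For general $y,y'$ and $I=[0,u]$, it follows that
$$\frac{y'}yG(uy)-\frac y{y'}G(uy')\ge-3E.$$
Exchanging $y$ and $y'$ changes the sign of the left side. Setting $y'=1$, we conclude that
$$|G(uy)-y^2G(u)|\le3E\qquad(0\le u\le1,\ 1/2\le y\le1).$$
As $G(1)=0$, this gives $|G|\le3E$ on $[1/2,1]$. It also gives $|G(u/2)|\le|G(u)|/4+3E$, so $|G|\le4E$ on $[0,1]$. Hence $|G^-|\le5E$ and $M\le10E=O(M/L+L^{55}/t)$. For large $t$ the term $O(M/L)$ is at most $M/2$, and the result follows.
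\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Choosing the faces with $x_f\ge1/t$ gives a cover of weight at most $t\tau^*$. This settles bounded $t$ and the case $\tau^*=0$. Otherwise the inequality follows from Lemma \ref{round} and Proposition \ref{dual}.

For the algorithm, let $[u]$ denote $u$ rounded down to a multiple of $1/t$. If $X$ is a scheme, then so is $[X]$. Since the function $\Gamma$ of Lemma \ref{round} is monotone, $\int\Gamma([u])\,du\le1+1/t$. Applying Proposition \ref{dual} to $\Gamma([u])$ gives a scheme with values in $\frac1t\ZZ$ and $\EE\,\Gamma(X)\le1/2+O(L^{55}/t)$. Rounding the probabilities on $\Omega$ to multiples of $t^{-3}$ changes this expectation by $O(1/t)$. So a suitable scheme lies in a finite list depending only on $t$. We solve the linear program, try each scheme in the list, and choose the labels by the method of conditional expectations.
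\end{proof}

\section{Lower bounds}
Here we transfer lower bounds from the vertex cover problem in $t$-partite hypergraphs. Write $\vc(R)$ for the least number of vertices meeting every edge of $R$. The proof of the next lemma replaces sparse sets by dense ones, one part at a time. This idea is familiar from the transference argument of Conlon, Fox and Zhao \cite{cfz}.

\begin{lemma}\label{lift}
Fix $t\ge2$ and $0<\epsilon<1$. Given a $t$-partite $t$-uniform hypergraph $R$, one can construct in randomized polynomial time a $t$-partite $t$-uniform hypergraph $H$, a number $T$, and a labeling of the faces of $H$ by vertices of $R$, such that the labels in each edge of $H$ form an edge of $R$. With probability at least $2/3$, each label is used at most $(1+\epsilon)T$ times and, for unit weights,
$$T(\vc(R)-\epsilon)\le\tau(H)\le(1+\epsilon)T\vc(R).$$
\end{lemma}
\begin{proof}
We may assume that the parts $V_1,\ldots,V_t$ of $R$ all have size $N$. Put
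$$\zeta=\frac\epsilon{4tN^2},\qquad Q=\lceil9N^2/\zeta\rceil,\qquad k=(NQ)^t,\qquad m=\lceil2kt/\zeta^2\rceil,$$
and $T=m^{t-1}/N$. Take disjoint $m$-sets $U_1,\ldots,U_t$. Let $F_l=\prod_{j\ne l}U_j$, and for $u\in\prod_jU_j$ let $u_{-l}\in F_l$ be its projection. Label each element of $F_l$ by an independent uniform vertex of $V_l$. Let $H$ consist of those $u$ for which the labels of $u_{-1},\ldots,u_{-t}$ form an edge of $R$.

A {\em cylinder intersection} in $F_l$ is a set $\bigcap_{j\ne l}D_j$, where membership in $D_j$ does not depend on coordinate $j$. Call $D\subseteq F_l$ {\em simple} if its complement is a union of at most $k$ cylinder intersections. There are at most $2^{ktm^{t-2}}$ simple subsets of $F_l$. By Hoeffding's inequality and a union bound, with probability at least $2/3$ the following holds for all $l$. Each simple $D\subseteq F_l$ contains each label from $V_l$ between $|D|/N-\zeta m^{t-1}$ and $|D|/N+\zeta m^{t-1}$ times. Assume this. The case $D=F_l$ bounds the use of each label, which gives the upper bound on $\tau(H)$.

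Let $C$ be a cover of $H$. For $v\in V_l$, let $C_v$ be the set of members of $C$ with label $v$, and let $I_v$ be the set of the other elements of $F_l$ with label $v$. For any family of sets $I_v\subseteq F_l$, define its {\em defect} to be the probability, for uniform $u$, that some edge $(v_1,\ldots,v_t)$ of $R$ has $u_{-l}\in I_{v_l}$ for all $l$. Our family has defect $d_0=0$. For $l=1,\ldots,t$ in turn, we replace the sets $I_v$ with $v\in V_l$ by simple sets $I_v'$, and we call the resulting defect $d_l$.

Say that $z\in U_l$ {\em blocks} $f\in F_l$ for $v\in V_l$ if some edge $(v_1,\ldots,v_t)$ with $v_l=v$ has $(f,z)_{-j}$ in the current set of $v_j$ for all $j\ne l$. Sample $k_l=Q^{t+1-l}$ independent uniform points of $U_l$, and let $I'_v$ be the set of $f$ that none of them blocks for $v$. This set is simple. The expectation of $\sum_{v\in V_l}|I_v\setminus I_v'|$ is at most $Nk_ld_{l-1}m^{t-1}$. The expectation of $d_l$ is at most $N\max_{0\le p\le1}p(1-p)^{k_l}\le N/k_l$. Fix a sample for which neither quantity exceeds three times its bound. Then $d_l\le3N/k_l$, and by induction $|I_v\setminus I'_v|\le\zeta m^{t-1}$. At the end, $d_t\le\zeta$.

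The simple set $I'_v$ contains the label $v$ at least $T-|C_v|-2\zeta m^{t-1}$ times. So its density in $F_l$ is at least $1-|C_v|/T-3\zeta N$. For uniform $u$, the set $\bigcup_l\{v\in V_l:u_{-l}\notin I_v'\}$ therefore has expected size at most $|C|/T+3\zeta tN^2$. It is a vertex cover of $R$ with probability at least $1-\zeta$. Since $\vc(R)\le N$, we get $\vc(R)\le|C|/T+\epsilon$.
\end{proof}

To pass to graphs, let $i=t+1$, and let $G$ be the complete graph on the vertices of $H$ and one new vertex $z$. Give weight $0$ to the $t$-sets that avoid $z$ and are not edges of $H$, and weight $1$ to all other $t$-sets. Since $H$ is $t$-partite, every $i$-clique contains a set of weight $0$, except the cliques $e\cup\{z\}$ with $e\in H$. For those we may as well use a set $f\cup\{z\}$ with $f$ a face of $e$. So the minimum weight of a $K_i$-cover of $G$ is $\tau(H)$.

\subsection{Hardness of approximation}
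Guruswami, Sachdeva and Saket \cite{gss} proved that, for $t\ge4$ and $\epsilon>0$, it is NP-hard to approximate $\vc(R)$ within $t/2-1+1/(2t)-\epsilon$ for $t$-partite $t$-uniform $R$ with a given partition. Lemma \ref{lift} and the construction of $G$ immediately give the following.

\begin{theorem}
Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For fixed $t\ge4$, no polynomial time algorithm approximates $\tau$ within $t/2-1$ on unweighted $t$-uniform hypergraphs. For fixed $i\ge5$, none approximates the $K_i$-cover problem within $(i-3)/2$, even on complete graphs with weights in $\{0,1\}$.
\end{theorem}

\subsection{An integrality gap for theta bodies}
For theta bodies no complexity assumption is needed.

\begin{theorem}\label{theta}
For every $i\ge5$ and $\epsilon>0$ there is $\delta>0$ with the following property. For infinitely many $n$, there are weights in $\{0,1\}$ on the $(i-1)$-cliques of $K_n$ such that $\tau>0$ and $\tau\ge((i-3)/2-\epsilon)\tau_k^\dagger$ for all $k\le n^\delta$.
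\end{theorem}

We use a result of Kothari, Mori, O'Donnell and Witmer. Consider $N$ variables with values in $\ZZ_q$. A {\em literal} is a variable plus a constant. A function has {\em degree} at most $d$ if it is a sum of functions of at most $d$ variables each.

\begin{theorem}[\cite{kmow}]\label{csp}
Let $\mathcal P\subseteq\ZZ_q^a$ support a distribution whose coordinates are uniform and pairwise independent, and let $C$ be a large constant. Choose $CN$ independent random constraints, each requiring a uniformly random $a$-tuple of literals on distinct variables to lie in $\mathcal P$. For large $N$, with probability at least $1/2$ there is a linear functional $\tilde\EE$ on the functions of degree at most $\sqrt N$ with the following properties, within that degree: $\tilde\EE1=1$; $\tilde\EE g^2\ge0$; and $\tilde\EE gh=0$ whenever $h$ depends only on the variables of one constraint and vanishes when that constraint holds.
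\end{theorem}

\begin{proof}[Proof of Theorem \ref{theta}]
We adapt the layered example of Aharoni, Holzman and Krivelevich \cite{ahk}. Let $t=i-1$, let $J$ be a large integer, and put $q=J(t-2)$. A {\em profile} is a tuple $(j_1,\ldots,j_t)\in\{0,\ldots,J\}^t$ with $\sum_lj_l\ge tJ/2$. Its predicate on $\ZZ_q^t$ says that $z_l\in\{1,\ldots,2j_l\}$ for some $l$.

This predicate supports a pairwise independent uniform distribution. Indeed, the numbers $2j_l/q$ are at most $2/(t-2)$, and their sum is at least $1+2/(t-2)$. So we can scale them down to numbers $p_l$ with $\sum_lp_l=1+p$, where $p=\max_lp_l\le1$. Choose a random set $Z\subseteq\{1,\ldots,t\}$ as follows. With probability $(1-p)p_l$, let $Z=\{l\}$. With the remaining probability $p^2$, include each $l$ independently with probability $p_l/p$. Then $Z$ is never empty, and the events $l\in Z$ are pairwise independent with probabilities $p_l$. Given $Z$, choose the $u_l$ independently, uniform in $(0,p_l]$ if $l\in Z$ and in $(p_l,1]$ otherwise. Then $z_l=\lceil qu_l\rceil$ has the required distribution.

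Let $\mathcal P$ be the conjunction of these predicates, with a separate block of $t$ coordinates for each profile, and take random constraints as in Theorem \ref{csp}. Fix a profile, and $t$ sets each containing at least a fraction $1/J$ of the $qN$ literals. With probability at least $J^{-t}/2$, the literals of a given constraint in that block lie in the respective sets. There are $2^{O(N)}$ choices of the profile and the sets. So for large $C$ we can fix constraints such that $\tilde\EE$ exists and every such choice is realized by some constraint.

Define $R$ as follows. Part $l$ has a vertex $(l,j,z)$ for each $1\le j\le J$ and each literal $z$, together with $tJqN$ dummy vertices. For each constraint and profile, let $z_1,\ldots,z_t$ be the literals in the corresponding block. Include all edges that consist of $(l,j_l,z_l)$ for the $l$ with $j_l>0$, and of some dummy of part $l$ for each $l$ with $j_l=0$.

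Consider a vertex cover of $R$ with fewer than $tJqN$ vertices, so that it misses a dummy in each part. Let $j_l$ be the largest $j$ for which it misses at least a fraction $1/J$ of the vertices $(l,j,z)$, or $0$ if there is none. By the choice of the constraints, $(j_1,\ldots,j_t)$ is not a profile. Thus $\sum_l(J-j_l)>tJ/2$, and
$$\vc(R)\ge(J-1)tqN/2.$$
On the other hand, assign to $(l,j,z)$ the function $\one[z\in\{1,\ldots,2j\}]$, and to each dummy the function $0$. These functions have degree at most $1$, and their sum is the constant $tNJ(J+1)$.

Construct $H$ and $G=K_n$ as above, using Lemma \ref{lift} with accuracy $1/J$, so that $n=N^{O(1)}$. For each face $f$ of $H$, substitute the function of its label for the variable $x_{f\cup\{z\}}$, where $z$ is the new vertex. Substitute $1$ for the variables of weight $0$, and $0$ for all the others. The ideal of $K_i$-covers has a Gr\"obner basis consisting of the polynomials $x_F^2-x_F$ and, for each $i$-clique $K$, the product $\prod_{F\subset K}(1-x_F)$; see \cite[Section 2]{gp}. Each of these becomes either zero or a function $h$ as in Theorem \ref{csp}.

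It follows that for $k\le\sqrt N/3$, the functional $\tilde\EE$ kills every polynomial of degree at most $2k$ in the ideal. So the point $(\tilde\EE x_F)_F$ lies in the $k$-th theta body, and $\tau_k^\dagger\le(1+1/J)T\,tNJ(J+1)$. Meanwhile $\tau\ge T(\vc(R)-1)$. As $J\to\infty$, the ratio of these bounds tends to $(t-2)/2=(i-3)/2$.
\end{proof}

For fixed $k\ge\lceil i/2\rceil$ and $i\ge5$, the integrality gaps of the linear relaxation and of the $k$-th theta body thus both lie between $(i-3)/2$ and $i/2+O(\log^{55}i)$. Our schemes require each label to occur at least logarithmically often in a typical edge, so they cannot give a bounded error term. We leave open whether $\tau\le(t/2+O(1))\tau^*$ holds, as it must if the conjecture of Aharoni and Zerbib is true.

\end{document}
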